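# Wavelet earth mover's distance: a short proof of equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sheorey and Jacobs [13] approximate the earth mover's distance (EMD) by a weighted sum of absolute values of wavelet coefficients. We give a short proof that the two are equivalent. One inequality comes from integrating the wavelets along a transport plan, and the other from Parseval's formula. The proof covers all probability measures on a compact set, all orthonormal wavelets of regularity at least 1, and ground distances $\|x-y\|^s$ with $0<s<1$. It also covers $s=1$ on finite sets, with a constant that is logarithmic in the smallest spacing.

The original statement is known to need correction [4]. If the approximation coefficients have positive weight, the equivalence holds with a constant that must grow with the diameter of the domain. If their weight is zero, it holds on all sufficiently small domains, and on a general domain exactly when the weighted sum is a metric.

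**Keywords:** Earth mover's distance, wavelets, transport plans, Kantorovich–Rubinstein metric.

## 1 Introduction

**Earth mover's distance:** Two histograms can be compared by asking how much work it takes to rearrange one into the other. This is the EMD [12]. It tolerates small displacements of mass, but evaluating it means solving a linear program.

**Wavelet EMD:** Sheorey and Jacobs replace that program by a formula. If $p_k$ and $p_\lambda$ are the approximation and detail coefficients of the difference $p$ of two distributions on $\mathbb R^n$, they use

$$\hat\mu_s(p)=C_0\sum_k|p_k|+C_1\sum_\lambda 2^{-j(s+n/2)}|p_\lambda|,\qquad C_0\ge0,\ C_1>0. \tag{1}$$

Their main result ([13], Theorem 2) says that (1) is within constant factors of the EMD for the cost $\|x-y\|^s$, when $0<s<1$, and also when $s=1$ for discrete distributions. The difficult half of their proof shows that every wavelet series with suitably bounded coefficients sums to a Hölder function.

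**A shorter proof:** We never build such a function. We follow the mass instead. Moving a unit of mass a distance $t$ changes the weighted coefficients at scale $j$ by at most a constant times $2^{-js}\min(1,2^jt)$ in total. For $s<1$, the sum of these expressions over all integers $j$ is a polygon inscribed in the graph of a multiple of $t^s$. So, by concavity, (1) is at most a constant times the cost of any transport plan. The opposite inequality is Parseval's formula applied to a potential. The whole argument is in section (3.2).

**Scope:** Two parts of the printed theorem are false: the constants cannot be independent of the domain, and the choice $C_0=0$ can fail. We prove everything else. Theorem (1) gives explicit constants when $C_0>0$ or the domain is small, and Proposition (1) settles the remaining case. As in [13], a discrete distribution is one whose support points are a positive distance apart.

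## 2 Related Work

The proof in [13] rests on Meyer's characterization of Hölder spaces ([9], section 6.4). It splits a wavelet series into Littlewood–Paley blocks, bounds the blocks and their derivatives over all choices of signs, and estimates increments in three parts and two cases. It then compares the dual transport problem with an auxiliary linear program.

The closest later work is by Craig and Yu [4]. They found that the original statement is incorrect, and repaired it by requiring $C_0>0$ on a compact domain. They also showed that a sum of detail coefficients starting at a coarse enough scale is equivalent to the EMD up to an additive error. Their arguments again go through the Hölder characterization, for compactly supported wavelets and square integrable densities. Related equivalences are obtained by Leeb and Coifman [7] for semigroups, and by Aimar, Nowak and Tomassi [1] from Besov duality. These too pass through a multiscale description of Hölder functions.

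We keep only the easy half of Meyer's theorem, the decay of the coefficients of a Hölder function. We reproduce its one-line proof, which also appears in [13]. The blocks, the choices of signs, the case analysis and the auxiliary program are not needed.

Our tools have familiar sources. Bounding an embedding of the EMD along the edges of a matching is the method of Charikar [3] and Indyk and Thaper [6]. The sum over scales in Lemma (1) is the one behind the Hölder continuity of the Weierstrass function and Assouad's embedding [2], and it is also the numerical core of Meyer's argument. The extension formula for potentials is McShane's [8]. The simplification comes from applying that sum directly to a transport plan.

## 3 Theory

Section (3.1) recalls the two descriptions of the EMD. Section (3.2) uses one of them for each inequality, and section (3.3) shows that the dependence on the domain is necessary.

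### 3.1 Plans and potentials

Let $S\subset\mathbb R^n$ be compact with diameter $D$, and let $0<s\le1$. Write $M_0(S)$ for the finite real Borel measures on $S$ of total mass zero. It contains every difference $P_1-P_2$ of probability measures on $S$, with or without densities.

A *plan* for $p\in M_0(S)$ is a finite non-negative measure $q$ on $S\times S$ whose marginals differ by $p$. This means that

$$\int g\,dp=\int\big(g(x)-g(y)\big)\,dq(x,y)\qquad\text{for all continuous }g. \tag{2}$$

A *potential* is a real function $f$ on $S$ with $|f(x)-f(y)|\le\|x-y\|^s$. The Kantorovich–Rubinstein theorem ([11]; [14], section 1.2) states that

$$\dot\mu_s(p):=\inf_{\text{plans }q}\int\|x-y\|^s\,dq=\sup_{\text{potentials }f}\int f\,dp. \tag{3}$$

For $p=P_1-P_2$, the value is unchanged if only couplings of $P_1$ and $P_2$ are allowed, so $\dot\mu_s$ is the EMD. This duality, which [13] also takes as given, is the only cited result used in the proof.

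### 3.2 Equivalence in the wavelet domain

Let $\phi$ be a scaling function and $\psi^\epsilon$, $1\le\epsilon<2^n$, the associated wavelets. For $\lambda=(\epsilon,j,k)$ with $j\ge0$ and $k\in\mathbb Z^n$, put $\psi_\lambda(x)=2^{nj/2}\psi^\epsilon(2^jx-k)$. Our assumptions are those of [13]:

- the functions $\phi(x-k)$ and $\psi_\lambda$ form an orthonormal basis of $L^2(\mathbb R^n)$;
- the regularity is at least 1, so $\phi$, the $\psi^\epsilon$ and their first derivatives decay faster than every negative power of $\|x\|$.

Such wavelets satisfy $\int\psi^\epsilon=0$. Indeed, take a dyadic point $z$ with $\phi(z)\ne0$. Orthogonality gives $\int\phi(z+2^{-j}u)\bar\psi^\epsilon(u)\,du=0$ for all large $j$, and we let $j\to\infty$.

The coefficients of a measure are $p_k=\int\bar\phi(x-k)\,dp$ and $p_\lambda=\int\bar\psi_\lambda\,dp$, and similarly for a function. We write (1) as $\hat\mu_s=C_0a+C_1d$, where

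$$a(p):=\sum_k|p_k|,\qquad d(p):=\sum_\lambda2^{-j(s+n/2)}|p_\lambda|.$$

Let $\theta$ run over $\phi$ and the $\psi^\epsilon$. By fast decay, the constants

$$A:=\sup_z\sum_{\theta,k}\big(2|\theta(z-k)|+\|\nabla\theta(z-k)\|\big),\qquad B:=\max_\epsilon\int\|u\|^s|\psi^\epsilon(u)|\,du$$

are finite. Bounding a difference either by its two terms or by the integral of the gradient along a segment gives

$$\sum_{\theta,k}|\theta(x-k)-\theta(y-k)|\le A\min(1,\|x-y\|). \tag{4}$$

(If derivatives are meant in the weak sense, use the essential supremum in $A$ and mollify first.)

**Lemma 1.** *Let $0<s<1$ and $t\ge0$, or let $s=1$ and $t\in\{0\}\cup[\delta,\infty)$ with $\delta>0$. Then*

$$\sum_{j\ge0}2^{-js}\min(1,2^jt)\le Kt^s,\qquad K:=\begin{cases}\dfrac1{1-2^{-s}}+\dfrac1{2^{1-s}-1},&s<1,\\[2mm] 2+\lceil\log_2\max(1,1/\delta)\rceil,&s=1.\end{cases}$$

*Proof.* Assume $t>0$. For $s<1$, let $\omega(t)$ be the same sum taken over all $j\in\mathbb Z$. Then $\omega(1)=K$ and $\omega(2t)=2^s\omega(t)$, so $\omega(t)=Kt^s$ at every power of 2. Between consecutive powers of 2, $\omega$ is affine and $Kt^s$ is concave. Hence $\omega(t)\le Kt^s$.

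For $s=1$ the terms are $\min(2^{-j},t)$. Those with $2^{-j}\le t$ add up to at most $2t$. There are at most $K-2$ others, each equal to $t$. □

**Theorem 1.** *Let $0<s<1$, or let $s=1$ and suppose that distinct points of $S$ are at least $\delta>0$ apart. Let $C_0\ge0$ and $C_1>0$. Then every $p\in M_0(S)$ satisfies*

$$C_L\,\hat\mu_s(p)\le\dot\mu_s(p),\qquad C_L=\frac1{A(C_0+KC_1)}.$$

*It also satisfies $\dot\mu_s(p)\le C_U\,\hat\mu_s(p)$ in each of the following cases:*

*(a) $C_0>0$, with $C_U=\max\big(D^s\|\phi\|_1/C_0,\ B/C_1\big)$;*

*(b) $D\le D_0:=1/(2A\|\phi\|_1)$, with $C_U=2B/C_1$.*

*Proof.* **Lower bound.** Let $q$ be a plan for $p$. By (2),

$$2^{-j(s+n/2)}|p_\lambda|\le2^{-js}\int\big|\psi^\epsilon(2^jx-k)-\psi^\epsilon(2^jy-k)\big|\,dq.$$

Sum over $\lambda$, and apply (4) and then Lemma (1):

$$d(p)\le A\int\sum_{j\ge0}2^{-js}\min(1,2^j\|x-y\|)\,dq\le AK\int\|x-y\|^s\,dq. \tag{5}$$

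In the same way,

$$a(p)\le A\int\min(1,\|x-y\|)\,dq\le A\min(1,D^{1-s})\int\|x-y\|^s\,dq. \tag{6}$$

The infimum over $q$ gives the lower bound.

**Upper bound.** Let $f$ be a potential. Since $p$ has mass zero, we may assume $\min_Sf=0$. Extend $f$ to $\mathbb R^n$ by

$$f(x)=\max\Big(0,\ \max_{y\in S}\big(f(y)-\|x-y\|^s\big)\Big).$$

The extension has compact support, takes values in $[0,D^s]$, and still satisfies $|f(x)-f(y)|\le\|x-y\|^s$. Thus $|f_k|\le D^s\|\phi\|_1$, and since $\int\psi^\epsilon=0$,

$$|f_\lambda|=2^{-nj/2}\left|\int\big(f(2^{-j}(k+u))-f(2^{-j}k)\big)\bar\psi^\epsilon(u)\,du\right|\le B\,2^{-j(s+n/2)}. \tag{7}$$

The wavelet series of $f$ converges absolutely and locally uniformly: each scale does so by fast decay, and scale $j$ contributes at most $AB2^{-js}$ at any point. Its sum is $f$ in $L^2$, hence everywhere by continuity. Integrating term by term gives Parseval's formula for the measure $p$:

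$$\int f\,dp=\sum_kf_k\bar p_k+\sum_\lambda f_\lambda\bar p_\lambda. \tag{8}$$

Insert the bounds on $f_k$ and $f_\lambda$ and take the supremum over $f$:

$$\dot\mu_s(p)\le D^s\|\phi\|_1\,a(p)+B\,d(p). \tag{9}$$

This proves (a). By (6), the first term on the right is at most $AD\|\phi\|_1\dot\mu_s(p)$. When $D\le D_0$ this is at most $\frac12\dot\mu_s(p)$, and moving it to the left proves (b). □

For discrete distributions, [13] rescales the domain so that $\delta=1$. In that normalization $K=2$.

### 3.3 Why not constants that depend only on the wavelet?

Take unit masses at two points of $S$ a distance $D$ apart. Their EMD is $D^s$. They have a plan of total mass 1, so the first inequalities in (5) and (6) give

$$\hat\mu_s\le A\Big(C_0+\frac{C_1}{1-2^{-s}}\Big).$$

Hence $C_U$ must grow like $D^s$, as it does in case (a). On a ball, narrow bumps in place of the point masses show the same for densities.

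For $s<1$, rescaling the domain to diameter $D_0$ removes this dependence, by case (b). The constants then depend only on the wavelets, $s$, $C_0$ and $C_1$.

For $s=1$, the same rescaling gives $C_U/C_L=O(1+\log(D/\delta))$ in terms of the original $D$ and $\delta$. Some growth is unavoidable in the plane. Formula (1) embeds the EMD in $\ell^1$, and Naor and Schechtman [10] showed that any such embedding for the $N\times N$ grid has distortion $\Omega(\sqrt{\log N})$.

## 4 EMD without approximation coefficients

The choice recommended in [13] is $C_0=0$, $C_1=1$, which leaves only $d(p)$. Theorem (1) justifies it when $D\le D_0$, but on larger domains it can fail. Take a compactly supported real $\phi$ of regularity 1, such as a Daubechies scaling function of high enough order [5]. The density $\phi(x)-\phi(x-e_1)$ has mass zero and is orthogonal to every $\psi_\lambda$. So if $S$ contains its support, $d$ vanishes on a measure of positive EMD.

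Examples of this kind are the only obstruction.

**Proposition 1.** *Under the assumptions of Theorem (1), the following are equivalent:*

*(i) there is a constant $C_U$, which may depend on $S$, with $\dot\mu_s\le C_U\,d$ on $M_0(S)$;*

*(ii) $d(p)>0$ for every non-zero $p\in M_0(S)$;*

*(iii) no non-zero continuous real function on $\mathbb R^n$ vanishes outside $S$, has integral zero, and is orthogonal to every $\psi_\lambda$.*

*In particular, they hold whenever $S$ has empty interior, and so for every finite $S$.*

The proof is a compactness argument, given in Appendix A.

One can also start the detail sum at a scale $j_0\in\mathbb Z$ instead of 0, as in [4]. Call the result $d_{j_0}$. The dilation $x\mapsto2^{j_0}x$ multiplies the EMD by $2^{j_0s}$, and the dilated measure has detail sum $2^{j_0s}d_{j_0}(p)$. So for $0<s<1$ and $2^{j_0}D\le D_0$, Theorem (1) gives

$$\frac1{2B}\,\dot\mu_s(p)\le d_{j_0}(p)\le AK\,\dot\mu_s(p)\qquad\text{for all }p\in M_0(S).$$

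This is an equivalence of the kind proved in [4], without the additive error and with constants independent of $j_0$.

## 5 Conclusion and future work

On a compact domain, the equivalence of EMD and wavelet EMD follows from one estimate along a plan and one expansion of a potential. With Proposition (1), this proves the theorem of Sheorey and Jacobs for every choice of weights and domain for which it is true, with the necessary dependence of the constants on the domain.

We have not tried to optimize $A$ or $D_0$. It would be useful to have an explicit constant in Proposition (1) for the wavelets and histogram sizes used in practice.

## Appendix A Proof of Proposition (1)

A non-zero measure has positive EMD by (3), so (i) implies (ii). A function as in (iii) is the density of a measure violating (ii), so (ii) implies (iii). It remains to construct such a function when (i) fails.

If (i) fails, then by (9) the ratio $a/d$ is unbounded. So there are $p^m\in M_0(S)$ with $a(p^m)=1$ and $d(p^m)\to0$. Again by (9), $\dot\mu_s(p^m)$ is bounded.

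Let $L_k$ be the Lipschitz constant of $\phi(x-k)$ on a fixed ball containing $S$. Then $\sum_kL_k<\infty$ by fast decay, and (2) gives

$$|p^m_k|\le L_kD^{1-s}\dot\mu_s(p^m).$$

By a diagonal argument and dominated convergence, a subsequence of $(p^m_k)_k$ converges in $\ell^1$ to some $c$ with $\sum_k|c_k|=1$. The function $g(x)=\sum_kc_k\phi(x-k)$ is continuous, integrable, non-zero and orthogonal to every $\psi_\lambda$.

The proofs of (7) and (8) use only that $f$ has compact support and satisfies the Hölder condition. They therefore apply, after multiplying by a constant, to every real $f\in C_c^\infty(\mathbb R^n)$. Since $d(p^m)\to0$, along the subsequence

$$\int f\,dp^m\longrightarrow\sum_kf_k\bar c_k=\int f\bar g\,dx.$$

The left side is real, so $g$ is real. It is zero when $f$ is supported outside $S$, so $g$ vanishes outside $S$. It is also zero when $f=1$ on $S$, so $\int g=0$. Thus $g$ violates (iii).

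Finally, a non-zero continuous function cannot vanish outside a set with empty interior. This gives the last assertion. □
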